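\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\ve{A}}
\newcommand{\I}{\ve{I}}
\newcommand{\G}{\ve{\Gamma}}
\newcommand{\x}{\ve{x}}
\newcommand{\y}{\ve{y}}
\newcommand{\g}{\ve{g}}
\newcommand{\h}{\ve{h}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sb}{\widehat{S}_{*}}
\newcommand{\Sm}{\widehat{S}_{\mathrm{MAP}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sparsity Pattern Recovery of Bernoulli-Gaussian Signals\\ with an Arbitrary Measurement Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for sparsity pattern recovery usually require a measurement matrix that is random, incoherent, or a restricted isometry. We give upper and lower bounds of the same form for every real matrix, in all dimensions and at all signal-to-noise ratios. The signal is Bernoulli-Gaussian with activity probability $p<1/2$, and the noise is white Gaussian. We define an explicit function of the singular values of a random column submatrix. Up to constant factors, the least expected number of support errors is at least the mean of this function at column density $p$, and at most its mean at any density $q>p$. A similar pair of bounds holds for the probability that the MAP support estimate is wrong. The constants depend only on $q-p$ and on the ratio of the mean to the standard deviation of an active coefficient. The upper constant is exponentially large in $1/(q-p)$, and we show that this is unavoidable for the number of errors. As a consequence, for every sequence of matrices, the high-SNR threshold for a vanishing fraction of support errors is the density at which random submatrices stop having almost full numerical column rank. The results concern optimal estimators and make no claim about their running time.
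\end{abstract}

\section{Introduction}

A sparse vector $\x\in\mathbb{R}^N$ is observed through
\begin{equation}\label{eq:model}
\y=\A\x+\ve{e},
\end{equation}
where $\A\in\mathbb{R}^{M\times N}$ is known and $\ve{e}$ is noise. Sparsity pattern recovery asks for the set of indices at which $\x$ is non-zero. In an application one has a particular matrix and wants to know how well this set can be found with it. Most of the theory answers a different question. It either gives a sufficient condition, which the matrix may fail while still working well, or it describes a random ensemble.

This article answers the question for an individual matrix under the Bernoulli-Gaussian prior, up to constant factors and an arbitrarily small fixed change in the sparsity rate. The answer depends on the matrix only through the singular values of a random set of its columns.

Sections~\ref{sec:related} and~\ref{sec:contrib} review earlier work and summarize what is new. Section~\ref{sec:problem} sets up the problem and states three theorems. Section~\ref{sec:proofs} proves them, and section~\ref{sec:disc} discusses their use and their limits.

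\subsection{Related Work}\label{sec:related}

Our starting point is the work of Som and Potter~\cite{SP}, who sought guarantees for Bernoulli-Gaussian support recovery with a fixed matrix of fixed size. They assume the restricted isometry property (RIP)~\cite{CRT} of order $4Np$. They bound the energy missed by a size-constrained MAP estimate, and they give a sufficient condition for perfect recovery when the active coefficients have a large mean. They also point out a dilemma. RIP is hard to check (see~\cite{BDMS}), while mutual coherence can be checked but yields weak guarantees.

Other bounds for fixed matrices use the worst submatrix or the worst pair of supports~\cite{ASZ,TN}. For random supports, Tropp~\cite{Tropp} and Cand\`es and Plan~\cite{CP} need only small coherence and a bound on the operator norm, at sparsity of order at most $M/\log N$. Chen \emph{et al.}~\cite{Chen} recently showed that noiseless basis pursuit has the Gaussian phase transition whenever the row-space projection satisfies an $\ell_4$ bound. All these conditions are sufficient but not necessary. Juditsky and Nemirovski~\cite{JN} study $\ell_1$ estimates of linear images of a sparse signal without special assumptions on the matrix.

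Much more is known for random matrices. Necessary and sufficient numbers of measurements for support recovery appear in~\cite{Wain,RG,SC}. Wu and Verd\'u~\cite{WV} proved that, for Gaussian matrices and for optimally designed ones, the threshold for stable recovery is $M/N=p$, just as if the support were known. Reeves and Pfister~\cite{RP} proved the replica formula for Gaussian matrices. Tulino \emph{et al.}~\cite{TCVS} used the replica method to compute the Bernoulli-Gaussian support error rate for free random matrices.

The closest precedents for a statement about \emph{every} matrix come from coding theory, where a known support corresponds to erasures and an unknown support to errors. Rudra and Uurtamo~\cite{RU} showed that over a large alphabet any code corrects random errors almost up to its minimum distance. Samorodnitsky~\cite{Sam} and H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS} deduced the performance of a binary linear code under random errors from its performance under random erasures. In those settings a set of columns is either dependent or independent. With real coefficients and noise, near dependences occur at all scales, and so do signal amplitudes.

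Our proofs borrow three ideas. Hiding a set inside a larger random set is the planting method, used for the spread lemma in~\cite{MNSZ}. Tracking rank-one updates with a potential function follows~\cite{SS,CMP}. The sequential coupling in section~\ref{sec:proof3} is Marton's~\cite{Marton}.

\subsection{Contributions}\label{sec:contrib}

We prove two-sided, non-asymptotic bounds on the optimal number of support errors (theorem~\ref{th:count}) and on the optimal probability of any support error (theorem~\ref{th:perfect}). The matrix is unrestricted. Its columns may have different norms, and they may be highly correlated or repeated. We are not aware of earlier bounds of this kind that match without assumptions on the matrix.

The quantity in the bounds can be estimated from a few singular value decompositions. For this signal model and optimal estimators, this resolves the dilemma described in~\cite{SP}: the condition can be checked, it is necessary at density $p$, and it is sufficient at any fixed larger density. It also locates the high-SNR support recovery threshold of every matrix sequence (corollary~\ref{cor:threshold}).

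Theorem~\ref{th:energy} bounds the missed energy for every matrix. It also shows that, in $\ell_\alpha$ loss with $0<\alpha<1$, estimation with an unknown support of density $p$ is at most a constant factor worse than estimation with a known support of density $q>p$.

The constants depend on $q-p$ and on the normalized mean of an active coefficient. The results are therefore aimed at sparsity proportional to $N$, with that mean held fixed.

\section{Problem Statement}\label{sec:problem}

\subsection{Signal Model}

A random subset has \emph{density} $\rho$ if it contains each index independently with probability $\rho$. We write $T_\rho$ for such a subset of $\{1,\dots,N\}$. The support $S$ has density $p$, where $0<p<1/2$. Given $S$, the coefficients $x_j$ with $j\in S$ are independent $\mathcal{N}(\mu_1,\sigma_1^2)$, and the others are zero. The noise $\ve{e}\sim\mathcal{N}(\ve{0},\sigma_e^2\I)$ is independent of $\x$. The parameters are known, and $\sigma_1,\sigma_e>0$. Put
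\[
\mu=\mu_1/\sigma_1,\qquad \gamma=\sigma_1^2/\sigma_e^2 .
\]

Throughout, $q$ is any number in $(p,1)$ and $\delta=q-p$. The letters $c$ and $C$ denote positive constants that depend only on $\mu$, so they are absolute in the zero-mean model. The letter $K$ denotes a constant of the form
\begin{equation}\label{eq:K}
K=\exp\Big(\frac{C}{\delta}\ln\frac{2}{\delta}\Big).
\end{equation}
These constants may change from line to line. None of them depends on $\A$, $M$, $N$ or $\gamma$.

\subsection{Spectrum of Random Submatrices}

Let $\A_T$ consist of the columns of $\A$ indexed by $T$. Let $\lambda_1(T),\dots,\lambda_{|T|}(T)$ be the eigenvalues of $\A_T^\top\A_T$, including any zeros. If the support is known to be $T$, the posterior covariance of $\x_T$ is $\sigma_1^2\G_T$, where
\[
\G_T=(\I+\gamma\A_T^\top\A_T)^{-1}.
\]
The function $\phi(v)=\sqrt{v\ln(e/v)}$ is increasing and concave on $[0,1]$, with $\phi(0)=0$ and $v\le\sqrt v\le\phi(v)\le1$. Define
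\begin{equation}\label{eq:Psi}
F(T)=\tr\phi(\G_T)=\sum_{i=1}^{|T|}\phi\Big(\frac{1}{1+\gamma\lambda_i(T)}\Big),
\qquad \Psi(\rho)=\E F(T_\rho).
\end{equation}
Thus $F(T)$ is a soft count of the directions in $\mathbb{R}^T$ that are poorly measured. A null direction contributes $1$. A well measured direction with eigenvalue $\lambda$ contributes about $\sqrt{\ln(\gamma\lambda)/(\gamma\lambda)}$.

\subsection{Support Recovery}

We consider the two estimators
\[
\Sb=\{j:\Prob[j\in S\mid\y]>1/2\},\qquad
\Sm=\arg\max_{U}\Prob[S=U\mid\y].
\]
The first minimizes $\E|\widehat S\triangle S|$, the expected number of missed and falsely detected indices. The second minimizes $\Prob[\widehat S\ne S]$. A lower bound for either one, in its own loss, therefore applies to all estimators. Neither is constrained in size.

\subsection{Number of Support Errors}

\begin{theorem}[Support Errors for Every Matrix]\label{th:count}
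In the model above, the following hold.
\begin{enumerate}
\item[(a)] For every matrix $\A$ and every $\gamma>0$,
\[
c\,\Psi(p)\ \le\ \E|\Sb\triangle S|\ \le\ K\,\Psi(q).
\]
\item[(b)] For every $\A$ and $\gamma$, we have $\E|\Sm\triangle S|\le K\,\Psi(q)\ln\big(eN/\Psi(q)\big)$.
\item[(c)] Let $\mu=0$ and fix $p$. There is $c_p>0$ such that, for every sufficiently small $\delta$, some $\A$ and $\gamma$ satisfy $\E|\Sb\triangle S|\ge e^{c_p/\delta}\,\Psi(q)$.
\end{enumerate}
\end{theorem}

The lower bound in (a) holds even if each index is decided with all the rest of the support revealed. So (a) says that competition among the $2^N$ possible supports costs no more than a constant factor and a small increase in density. Part (c) shows that one cannot take $q=p$. It also shows that, for fixed $p$, the exponent in~\eqref{eq:K} has the right order up to the factor $\ln(2/\delta)$.

Now let $\A^{(N)}$ be any sequence of matrices, where $\A^{(N)}$ has $N$ columns. Define its numerical rank deficiency and its critical density by
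\[
\nu(\rho)=\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\frac1N\,\E\#\{i:\lambda_i(T_\rho)\le\varepsilon\},
\qquad p^*=\sup\{\rho\in[0,1):\nu(\rho)=0\}.
\]

\begin{corollary}[Threshold of an Arbitrary Matrix Sequence]\label{cor:threshold}
Fix $\mu$ and $p\in(0,1/2)$. The limit
\[
\lim_{\gamma\to\infty}\ \limsup_{N\to\infty}\frac1N\,\E|\Sb\triangle S|
\]
is zero if $p<p^*$ and positive if $p>p^*$.
\end{corollary}

\subsection{Energy in Missed Coefficients}

\begin{theorem}[Missed Energy and Estimation Error]\label{th:energy}
In the model above, the following hold for every matrix $\A$ and every $\gamma>0$.
\begin{enumerate}
\item[(a)] The missed energy and the minimum mean squared error satisfy
\begin{align*}
\E\|\x_{S\setminus\Sb}\|_2^2+\E\big\|\x-\E[\x\mid\y]\big\|_2^2&\le K\sigma_1^2\,\Psi(q),\\
\E\|\x_{S\setminus\Sm}\|_2^2&\le K\sigma_1^2\,\Psi(q)\ln\big(eN/\Psi(q)\big).
\end{align*}
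\item[(b)] For $0<\alpha<1$, with the infimum taken over all estimators,
\[
c\,\E\tr\G_{T_p}^{\alpha/2}\ \le\ \inf_{\widehat{\x}}\ \E\sum_{j=1}^N\Big|\frac{\widehat x_j-x_j}{\sigma_1}\Big|^\alpha\ \le\ \frac{K}{\alpha(1-\alpha)}\,\E\tr\G_{T_q}^{\alpha/2}.
\]
The lower bound also holds for estimators that know $S$, and at every density in $(0,1)$.
\end{enumerate}
\end{theorem}

Applying the last sentence at density $q$ gives the comparison with a known support announced in section~\ref{sec:contrib}. Part (a) is only an upper bound. We return to its order in section~\ref{sec:disc}.

\subsection{Perfect Support Recovery}

The mean $\Psi$ can be dominated by rare, badly conditioned submatrices. For the probability of error, the right quantity is the truncated mean of $F$.

\begin{theorem}[Perfect Support Recovery for Every Matrix]\label{th:perfect}
In the model above, for every matrix $\A$ and every $\gamma>0$,
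\[
c\,\E\min\{1,F(T_p)\}\ \le\ \Prob[\Sm\ne S]\ \le\ K\,\E\min\{1,F(T_q)\}.
\]
\end{theorem}

Consider any sequence of matrices and noise levels, with $p$, $q$ and $\mu$ fixed. Perfect recovery with probability tending to one requires $F(T_p)\to0$ in probability, and it is achieved if $F(T_q)\to0$ in probability.

\section{Proofs}\label{sec:proofs}

Replace $\x$, $\y$ and $\A$ by $\x/\sigma_1$, $\y/\sigma_e$ and $\sqrt\gamma\A$. We may then assume that the active coefficients are $\mathcal{N}(\mu,1)$, that the noise is standard Gaussian, and that $\G_T=(\I+\A_T^\top\A_T)^{-1}$. Let $P$ denote the law of $(\x,\y)$.

We write $D(\cdot\|\cdot)$ for relative entropy, and $Z$ for a standard Gaussian variable. All logarithms are natural. If $P'$ and $Q$ are two laws on the same space, $f\ge0$ is a function and $V$ is a statistic, then
\begin{equation}\label{eq:DV}
\E_{P'}f\ \le\ D(P'\|Q)+\E_{P'}\ln\E_Q[e^f\mid V].
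\end{equation}
This is the Donsker--Varadhan inequality applied conditionally on $V$, followed by the chain rule.

\subsection{Some Propositions}

\begin{proposition}\label{pr:interlace}
Let $f:(0,1]\to[0,\infty)$. If $f$ is non-decreasing and $j\notin T$, then
\[
0\le\tr f(\G_{T\cup\{j\}})-\tr f(\G_T)\le f(1).
\]
If $f$ is concave, then $\tr f(\G_T)\le\sum_{j\in T}f((\G_T)_{jj})$.
\end{proposition}

\begin{proof}
The matrix $\G_T^{-1}$ is a principal submatrix of $\G_{T\cup\{j\}}^{-1}\succeq\I$. By Cauchy interlacing, the eigenvalues $v_i$ of $\G_T$ and $v_i'$ of $\G_{T\cup\{j\}}$ satisfy
\[
1\ge v_1'\ge v_1\ge v_2'\ge\dots\ge v_{|T|}\ge v_{|T|+1}'>0 .
\]
This gives the first claim. The second follows from Jensen's inequality $f(\G_T)_{jj}\le f((\G_T)_{jj})$.
\end{proof}

The next proposition takes the place of RIP. The matrix $\G_T$ may have strong correlations. But after a random fraction of the indices is removed, the new covariance is dominated by a \emph{diagonal} matrix, whose entries are controlled at every scale by the spectrum of $\G_T$.

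\begin{proposition}\label{pr:diag}
Fix $T$ and $\rho\in(0,1)$, and put $\theta=(1-\rho)/2$. To every $W\subseteq T$ one can assign positive weights $(w_j)_{j\in W}$ with the following two properties.
\begin{enumerate}
\item[(i)] $\G_W\preceq\diag(w_j)_{j\in W}$.
\item[(ii)] If $W$ is a random subset of $T$ of density $\rho$, then for every $t>0$,
\[
\E\exp\Big(\theta\sum_{j\in W}\frac{w_j}{t+w_j}\Big)\le\det\Big(\I+\frac{\G_T}{\theta t}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Label $T$ as $\{1,\dots,n\}$ and start from $\G^{(0)}=\G_T$. At step $j$, let $u_j$ be the $j$th diagonal entry of $\G^{(j-1)}$ and let $\ve{k}_j$ be its $j$th column. Set
\[
\G^{(j)}=\G^{(j-1)}+a_j\frac{\ve{k}_j\ve{k}_j^\top}{u_j},\qquad
a_j=\begin{cases}\theta/(1-\theta),&j\in W,\\-1,&j\notin W,\end{cases}
\]
and put $w_j=u_j/\theta$.

Let $I_j=(W\cap\{1,\dots,j\})\cup\{j+1,\dots,n\}$. We claim that $\G^{(j)}$ vanishes outside $I_j\times I_j$, and that it is positive definite on that block with inverse
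\[
\I+\A_{I_j}^\top\A_{I_j}-\diag\big(1\{i\le j\}/w_i\big)_{i\in I_j}.
\]
This is true for $j=0$. If it is true for $j-1$, then $u_j>0$. When $j\notin W$, the update is a Schur complement, which deletes row and column $j$ from the inverse. When $j\in W$, the update adds a positive semidefinite matrix. By the Sherman--Morrison formula, it subtracts $a_j/((1+a_j)u_j)=1/w_j$ from the $j$th diagonal entry of the inverse. The claim follows by induction. At $j=n$ it gives $\G_W^{-1}\succ\diag(1/w_j)$, which proves (i).

For (ii), put $s=\theta t$. The matrix determinant lemma gives
\[
\det(\I+\G^{(j)}/s)=(1+a_j\ell_j)\det(\I+\G^{(j-1)}/s),\qquad
\ell_j=\frac{\ve{k}_j^\top(s\I+\G^{(j-1)})^{-1}\ve{k}_j}{u_j}.
\]
The numerator of $\ell_j$ is the $j$th diagonal entry of $f(\G^{(j-1)})$ for the convex function $f(v)=v^2/(s+v)$. By Jensen's inequality,
\[
\ell_j\ge\frac{u_j}{s+u_j}=\frac{w_j}{t+w_j}.
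\]
The number $\ell_j$ is determined by the first $j-1$ steps. The number $a_j$ is independent of those steps and has mean $-(1-\rho)/(1+\rho)\le-\theta$. So the conditional mean of $1+a_j\ell_j$ is at most $e^{-\theta\ell_j}$, and
\[
\det(\I+\G^{(j)}/s)\,\exp\Big(\theta\sum_{i\le j}\ell_i\Big)
\]
is a supermartingale. Its determinant factor is at least $1$ at $j=n$, and (ii) follows.
\end{proof}

We also need moment bounds for the error of a linear estimate. Put $b=1+\pi\mu^2/2$.

\begin{proposition}\label{pr:mgf}
Fix $W$. Let $\x$ be Bernoulli-Gaussian with density $r$ on $W$ and zero elsewhere, and let $\y=\A\x+\ve{e}$. Define
\begin{equation}\label{eq:g}
\g=\x_W-\G_W(\A_W^\top\y+r\mu\ve{1}).
\end{equation}
Suppose that $\G_W\preceq\diag(w_j)$. Then for all $s>0$, all $U\subseteq\{j\in W:w_j\le1\}$ and all $a_j\in[0,1]$,
\begin{align}
\ln\E\exp\Big(\frac{1}{4b}\g^\top(s\I+\G_W)^{-1}\g\Big)&\le\tr\big[\G_W(s\I+\G_W)^{-1}\big],\label{eq:mgf1}\\
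\ln\E\exp\Big(\sum_{j\in U}\Big[\frac{g_j^2}{4bw_j}-\frac12\ln\frac{e}{w_j}\Big]_+\Big)&\le\sum_{j\in U}\sqrt{w_j},\label{eq:mgf2}\\
\ln\E\exp\Big(\sum_{j\in W}\frac{a_jg_j^2}{4bw_j}\Big)&\le\sum_{j\in W}a_j.\label{eq:mgf3}
\end{align}
\end{proposition}

\begin{proof}
Write $X\le_{\rm cx}Y$ if $\E f(X)\le\E f(Y)$ for all convex $f$. This holds when $X$ is a conditional expectation of $Y$. It is preserved by linear maps and by forming vectors with independent components.

Write $x_j-r\mu=\mu(s_j-r)+s_j\xi_j$, where $s_j$ is Bernoulli and $\xi_j$ is standard Gaussian. Adding the conditionally centered variable $(1-s_j)\xi_j$ shows that $x_j-r\mu\le_{\rm cx}\mu(s_j-r)+\xi_j$. The variable $s_j-r$ is centered and lies in $[-1,1]$, so $s_j-r\le_{\rm cx}\operatorname{sign}(Z)\le_{\rm cx}\sqrt{\pi/2}\,Z$. Hence $\x_W-r\mu\ve{1}\le_{\rm cx}\mathcal{N}(\ve{0},b\I)$.

Now $\g=\G_W(\x_W-r\mu\ve{1}-\A_W^\top\ve{e})$ and $\G_W(b\I+\A_W^\top\A_W)\G_W\preceq b\G_W$. Therefore
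\[
\g\le_{\rm cx}\mathcal{N}(\ve{0},b\G_W)\le_{\rm cx}\mathcal{N}(\ve{0},b\diag(w_j)).
\]
The three exponentials are convex functions of $\g$. We use the first Gaussian law for~\eqref{eq:mgf1} and the second for the other two. Inequalities~\eqref{eq:mgf1} and~\eqref{eq:mgf3} follow from $\ln\E e^{aZ^2/4}=-\frac12\ln(1-a/2)\le a$ for $a\in[0,1]$. Inequality~\eqref{eq:mgf2} follows from
\[
\E\exp\Big(\Big[\frac{Z^2}{4}-\frac12\ln\frac ew\Big]_+\Big)\le1+\sqrt{2w/e}\le e^{\sqrt w}.\qedhere
\]
\end{proof}

The last of these propositions gives the lower bounds. Let $f_S$ be the density of $\y$ given the support $S$.

\begin{proposition}\label{pr:lower}
For $j\in S$, let $E_j$ be the event $f_{S\setminus\{j\}}(\y)\ge f_S(\y)$. Then
\[
\sum_{j\in S}\Prob[E_j\mid S]\ge cF(S),\qquad
\Prob\Big[\bigcup_{j\in S}E_j\ \Big|\ S\Big]\ge c\min\{1,F(S)\}.
\]
\end{proposition}

\begin{proof}
Condition on $S$, and assume by symmetry that $\mu\ge0$. Let $v_j=(\G_S)_{jj}$ and $\ve{m}=\E[\x_S\mid\y,S]$, so that $\ve{m}\sim\mathcal{N}(\mu\ve{1},\I-\G_S)$. By Bayes' rule, $f_{S\setminus\{j\}}(\y)/f_S(\y)$ is the ratio of the posterior density of $x_j$ at zero to its prior density at zero. This ratio equals $v_j^{-1/2}\exp(\mu^2/2-m_j^2/(2v_j))$. Thus
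\[
E_j=\{|m_j|\le\kappa_j\},\qquad \kappa_j^2=v_j\big(\ln(1/v_j)+\mu^2\big)\le(1+\mu^2)\phi(v_j)^2.
\]

If $v_j=1$, then $E_j$ has probability one. Otherwise write $m_j=\mu+\sqrt{1-v_j}\,Z$. Then $E_j$ says that $Z$ lies in the interval with endpoints $(-\mu\pm\kappa_j)/\sqrt{1-v_j}$. The left endpoint is at most $0$. The right endpoint is at least $-\mu$, because $\kappa_j\ge\mu\sqrt{v_j}$. The length is at least $\phi(v_j)$, because
\[
\frac{\ln(1/v)}{1-v}\ge\max\{1,\ln(1/v)\}\ge\tfrac12\ln(e/v).
\]
So the interval contains a subinterval of $[-\mu-1,1]$ of length $\phi(v_j)$, and $\Prob[E_j\mid S]\ge c\phi(v_j)$. By proposition~\ref{pr:interlace}, the sum $\Sigma=\sum_{j\in S}\phi(v_j)$ is at least $F(S)$. This proves the first claim.

The second claim is now immediate if $S$ is empty or some $v_j$ exceeds $1/4$. Otherwise, every one- or two-dimensional marginal of $\ve{m}$ has covariance at least $\frac12\I$, and so has density at most $1$. The number $X$ of events $E_j$ that occur then satisfies $\E X\ge c\Sigma$ and $\E X^2\le C(\Sigma+\Sigma^2)$. Hence
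\[
\Prob[X>0]\ge(\E X)^2/\E X^2\ge c\min\{1,\Sigma\}.\qedhere
\]
\end{proof}

\subsection{Two Signals that Explain the Same Observation}\label{sec:main}

All the upper bounds come from the following statement. It allows any dependence between the two signals.

\begin{proposition}\label{pr:main}
Let $(\x,\x',\y)$ be jointly distributed. Suppose that $(\x,\y)$ has law $P$ and that $D(\operatorname{law}(\x',\y)\|P)\le J_0<\infty$. Let $S$ and $S'$ be the supports of $\x$ and $\x'$. Then
\[
\E|S\triangle S'|+\E\|\x-\x'\|_2^2\le K\big(\Psi(q)+J_0\big).
\]
\end{proposition}

The idea is to hide both supports in one random set of density about $q$. This costs a bounded amount of relative entropy per disagreement. We then reveal $\x-\x'$ to precision $e^{-\Lambda}$. At a disagreement, this reveals a Gaussian amplitude, which is worth about $\Lambda$ nats. But each disagreement adds only about $(1-\delta)\Lambda$ nats to the cost of describing $\x-\x'$, because a fraction $\delta$ of them would have been in the random set anyway. For large $\Lambda$ this forces the number of disagreements to be small. Coordinates that are already measured more finely than $e^{-\Lambda}$ are treated separately, using proposition~\ref{pr:diag}.

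\begin{proof}
Write $\Psi=\Psi(q)$ and $\h=\x-\x'$. Let $\Lambda\ge1/\delta$ be a parameter, to be chosen at the end. The constants $C$ below do not depend on it. Define
\begin{gather*}
d=\max\{\E|S\setminus S'|,\ \E|S'\setminus S|\},\qquad J=J_0+d\ln(2/\delta),\\
\tau=e^{-2\Lambda},\qquad \cE=J+\Psi/\tau .
\end{gather*}
Note that $d\le N$ and $d\le CJ$.

\medskip\noindent\emph{Step 1: hiding the two supports.}
Let $p_1=(p+q)/2$. Take random sets $R_1$ and $R_2$, independent of each other and of $(\x,\x',\y)$, with densities
\[
\eta=\frac{p_1-p}{1-p}\ge\frac\delta2\qquad\text{and}\qquad\frac{q-p_1}{1-p_1}.
\]
Set
\[
W=S\cup S'\cup R_1,\qquad T=W\cup R_2 .
\]
Let $Q$ be the law of $(\x,\y,S\cup R_1,S\cup R_1\cup R_2)$, which we use as a reference law for $(\x,\y,W,T)$. Under $Q$ the following hold.
\begin{itemize}
\item The set $T$ has density $q$. Given $T$, the set $W$ is a subset of $T$ of density $\rho=p_1/q$.
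\item Given $(W,T)$, the pair $(\x,\y)$ is as in proposition~\ref{pr:mgf}, with $r=p/p_1$.
\end{itemize}
Expectations without a subscript refer to the actual construction, not to $Q$.

Given $(\x,\x',\y)$, the set $W$ is distributed as $S\cup R_1$ conditioned to contain $S'\setminus S$. The conditioning event has probability $\eta^{|S'\setminus S|}$. The same is true with $S$ and $S'$ exchanged. The chain rule and the convexity of relative entropy give
\begin{equation}\label{eq:KL}
D(\operatorname{law}(\x,\y,W,T)\|Q)\le J,\qquad D(\operatorname{law}(\x',\y,W,T)\|Q)\le J .
\end{equation}

The set $T$ is obtained from $S\cup R_1\cup R_2$, which has density $q$, by adding the elements of $S'\setminus S$ that lie outside $R_1\cup R_2$. Each lies outside with probability $(1-q)/(1-p)\le1-\delta$. By proposition~\ref{pr:interlace}, every non-decreasing $f\ge0$ therefore satisfies
\begin{equation}\label{eq:spec}
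\E\tr f(\G_W)\le\E\tr f(\G_T)\le\E\tr f(\G_{T_q})+(1-\delta)f(1)\,d .
\end{equation}
We will also use $\E\tr\G_{T_q}\le\Psi$.

\medskip\noindent\emph{Step 2: the weights.}
Let $w_j=w_j(W,T)$ be the weights from proposition~\ref{pr:diag}, where now $\theta=(1-\rho)/2\ge\delta/4$. Put $n(t)=\E\#\{j\in W:w_j>t\}$. Part (ii) of that proposition and~\eqref{eq:DV}, with $V=T$, give
\[
\frac\theta2\,n(t)\le J+\E\ln\det\Big(\I+\frac{\G_T}{\theta t}\Big).
\]
Now use $\ln(1+v/(\theta t))\le\theta^{-1}\ln(1+v/t)$, inequality~\eqref{eq:spec} and $\theta^{-1}\le4\Lambda$. We obtain
\begin{equation}\label{eq:nt}
n(t)\le C\Lambda^2\Big(\E\tr\ln(\I+\G_{T_q}/t)+J\ln(e/t)\Big),\qquad 0<t\le1 .
\end{equation}
Split $W$ into $U=\{j\in W:w_j\le\tau\}$ and $B=W\setminus U$. Both sets are functions of $(W,T)$. Taking $t=\tau$ gives
\begin{equation}\label{eq:B}
\E|B|\le C\Lambda^3\cE .
\end{equation}

To handle $U$ we integrate~\eqref{eq:nt} against $\phi'$. We have $0\le\phi'(t)\le\phi(t)/(2t)$. We also have $\phi(vu)\le\phi(v)\phi(u)$ for $u\le1$, and $\phi(vu)\le\phi(v)\sqrt u$ for $1\le u\le1/v$. For $v\in(0,1]$, the substitution $t=vu$ gives
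\[
\int_0^1\phi'(t)\ln\Big(1+\frac vt\Big)dt
\le\frac{\phi(v)}2\Big[\int_0^1\frac{\phi(u)}{u}\ln\Big(1+\frac1u\Big)du+\int_1^\infty\frac{du}{u^{3/2}}\Big]\le C\phi(v).
\]
Moreover $\int_0^\tau\phi'(t)\ln(e/t)\,dt\le C\tau^{1/3}$. Hence
\begin{equation}\label{eq:G}
G:=\E\sum_{j\in U}\phi(w_j)\le\int_0^\tau\phi'(t)n(t)\,dt\le C\Lambda^2(\Psi+\tau^{1/3}J)\le C\tau^{1/4}\cE .
\end{equation}
The last step uses that $\Lambda^2\tau^{1/12}$ is bounded.

\medskip\noindent\emph{Step 3: disagreements in $U$.}
Define $\g$ by~\eqref{eq:g}, and define $\g'$ in the same way with $\x'$ in place of $\x$. Then $\h$ is supported in $W$ and $\h_W=\g-\g'$. For $j\in U$ put $t_j=2\sqrt b\,\phi(w_j)$. If $j\in U\cap(S\setminus S')$, then $0\ne x_j=g_j-g_j'$. So at least one of
\[
|g_j|>t_j,\qquad |g_j'|>t_j,\qquad 0<|x_j|\le2t_j
\]
holds.

An index of the first kind contributes at least $\frac12\ln(e/w_j)\ge\Lambda$ to the exponent in~\eqref{eq:mgf2}. Apply~\eqref{eq:DV} with $V=(W,T)$, together with~\eqref{eq:KL}. The expected number of such indices in $U$ is then at most $(J+G)/\Lambda$. The same bound holds for the second kind.

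Let $X$ count the indices in $U$ of the third kind. Under $Q$, given $(W,T)$, these events are independent and have probabilities at most $C\phi(w_j)$. Applying~\eqref{eq:DV} to $\Lambda X/2$ gives $(\Lambda/2)\E X\le J+Ce^{\Lambda/2}G$. Since $e^{\Lambda/2}=\tau^{-1/4}$, these bounds and~\eqref{eq:G} yield
\begin{equation}\label{eq:Uerr}
\Lambda\,\E|U\cap(S\setminus S')|\le C\cE .
\end{equation}

\medskip\noindent\emph{Step 4: the cost of revealing $\h$.}
Combine~\eqref{eq:DV}, \eqref{eq:mgf1}, \eqref{eq:KL} and~\eqref{eq:spec}, the last with $f(v)=v/(\tau+v)$. This gives
\begin{equation}\label{eq:quad}
\E\,\g^\top(\tau\I+\G_W)^{-1}\g\le4b\,(J+\Psi/\tau+d)\le C\cE .
\end{equation}
The same bound holds for $\g'$, and hence for $\h_W$ with a larger constant. Since $\tau\I+\G_W\preceq2\I$, we also get
\begin{equation}\label{eq:l2}
\E\|\g\|_2^2+\E\|\g'\|_2^2+\E\|\h\|_2^2\le C\cE .
\end{equation}

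Let $\widetilde\h=\h_W+\sqrt\tau\,\ve{z}$, where $\ve{z}$ is a new standard Gaussian vector on $W$. Extend $Q$ to a law $\widetilde Q$ by drawing $\widetilde\h\sim\mathcal{N}(\ve{0},\tau\I+\G_W)$, independently of $(\x,\y)$ given $(W,T)$. The formula for the relative entropy of two Gaussian laws gives
\[
D\big(\mathcal{N}(\h_W,\tau\I)\,\big\|\,\mathcal{N}(\ve{0},\tau\I+\G_W)\big)
\le\tfrac12\ln\det(\I+\G_W/\tau)+\tfrac12\h_W^\top(\tau\I+\G_W)^{-1}\h_W .
\]
By~\eqref{eq:spec}, the first term on the right has mean at most $\Psi/(2\tau)+(1-\delta)(\Lambda+1)d$. The second has mean at most $C\cE$. By the chain rule and convexity,
\begin{equation}\label{eq:cost}
D\big(\operatorname{law}(\x,\y,W,T,\widetilde\h)\,\big\|\,\widetilde Q\big)\le(1-\delta)\Lambda d+C\cE .
\end{equation}

\medskip\noindent\emph{Step 5: disagreements in $B$.}
Consider the following sum of non-negative terms:
\[
f=\sum_{j\in B}\ln\Big(1+\Lambda^{-3}\tau^{-1/2}e^{-(x_j-\widetilde h_j)^2/(2\tau)}\,1\{x_j\ne0\}\Big).
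\]
Under $\widetilde Q$, given $(W,T,\widetilde\h)$, the $x_j$ are independent, and their continuous parts have density at most $(2\pi)^{-1/2}$. Therefore
\[
\E_{\widetilde Q}[e^f\mid W,T,\widetilde\h]\le(1+\Lambda^{-3})^{|B|}.
\]
By~\eqref{eq:DV}, \eqref{eq:B} and~\eqref{eq:cost}, it follows that $\E f\le(1-\delta)\Lambda d+C\cE$.

In the actual construction, every $j\in B\cap(S\setminus S')$ has $x_j=h_j$, and so $x_j-\widetilde h_j=-\sqrt\tau z_j$. Its term in $f$ is at least $\Lambda-3\ln\Lambda-z_j^2/2$. Given all the sets, $z_j$ is standard Gaussian. Thus
\[
\E f\ge\big(\Lambda-3\ln\Lambda-\tfrac12\big)\,\E|B\cap(S\setminus S')| .
\]
Since $\E|B\cap(S\setminus S')|\le d\le C\cE$, we conclude that
\begin{equation}\label{eq:Berr}
\Lambda\,\E|B\cap(S\setminus S')|\le(1-\delta)\Lambda d+3d\ln\Lambda+C\cE .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
The sum of~\eqref{eq:Uerr} and~\eqref{eq:Berr} bounds $\Lambda\,\E|S\setminus S'|$. Steps 3--5 used the laws of the two signals only through~\eqref{eq:KL}, \eqref{eq:spec}, \eqref{eq:B} and~\eqref{eq:G}. These bounds are unchanged when $\x$ and $\x'$ are exchanged. So the same bound holds for $\Lambda\,\E|S'\setminus S|$, and hence for $\Lambda d$. Rearranging,
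\[
\delta\Lambda d\le\big(3\ln\Lambda+C\ln(2/\delta)\big)d+C\big(J_0+e^{2\Lambda}\Psi\big).
\]
Take $\Lambda=C_0\delta^{-1}\ln(2/\delta)$ with $C_0\ge2$. Then $\Lambda\ge1/\delta$ and $\ln\Lambda\le\ln C_0+2\ln(2/\delta)$. If $C_0$ is large enough, depending only on $\mu$, the coefficient of $d$ on the right is at most $\delta\Lambda/2$. Since $d$ is finite, we get $d\le K(\Psi+J_0)$, and therefore
\begin{equation}\label{eq:final}
\cE\le K(\Psi+J_0).
\end{equation}
The proposition follows from $\E|S\triangle S'|\le2d$ and~\eqref{eq:l2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:count} and Corollary~\ref{cor:threshold}}\label{sec:proof1}

\emph{Part (a).} Let $\x'$ be drawn from the posterior, independently of $\x$ given $\y$. Then proposition~\ref{pr:main} applies with $J_0=0$. Writing $\pi_j=\Prob[j\in S\mid\y]$, we have
\[
\E|\Sb\triangle S|=\sum_j\E\min\{\pi_j,1-\pi_j\}\le\sum_j\E\,2\pi_j(1-\pi_j)=\E|S\triangle S'|\le K\Psi(q).
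\]
For the lower bound, reveal $S\setminus\{j\}$ when deciding index $j$. This cannot increase the optimal error probability. The optimal rule now selects $j$ when $pf_{S\cup\{j\}}(\y)>(1-p)f_{S\setminus\{j\}}(\y)$. Since $p<1/2$, it errs whenever $j\in S$ and $E_j$ occurs. Summing over $j$ and applying proposition~\ref{pr:lower} gives the bound $c\Psi(p)$.

\medskip\noindent\emph{Part (b).} Given $\y$, draw $\x'$ from the posterior conditioned on the support being $\Sm$. Then
\[
D(\operatorname{law}(\x',\y)\|P)=\E\ln\frac1{\Prob[S=\Sm\mid\y]}\le H(S\mid\y).
\]
Let $R=\E|\Sb\triangle S|$, and let $H_2$ be the binary entropy function. Fano's inequality for each index and concavity give
\begin{equation}\label{eq:fano}
H(S\mid\y)\le NH_2(R/N)\le R\ln(eN/R).
\end{equation}
The right side is increasing for $R\in(0,N]$, and $R\le K\Psi(q)$ by part (a). Considering the cases $R\le\Psi(q)$ and $R>\Psi(q)$ separately, we may take
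\begin{equation}\label{eq:J0}
J_0=K\Psi(q)\ln\big(eN/\Psi(q)\big).
\end{equation}
Proposition~\ref{pr:main} now gives (b).

\medskip\noindent\emph{Part (c).} Let $M=\lceil(q+\delta)N\rceil$ and $\gamma=e^{p/(8\delta)}$. In the normalized model, let $\A$ have independent $\mathcal{N}(0,\gamma/M)$ entries. We fix a small $\delta$ and let $N\to\infty$. Each entry of $\y$ has variance at most $1+\gamma$, so the mutual information satisfies
\[
I(S;\y\mid\A)\le\frac M2\ln(1+\gamma)-\frac12\E\ln\det(\I+\A_S^\top\A_S).
\]
For a fixed set $S$ of size $k\le M$, Gram--Schmidt orthogonalization gives
\[
\E\ln\det(\A_S^\top\A_S)=k\ln\gamma+\sum_{i=M-k+1}^M\E\ln(\chi_i^2/M)\ge k\ln\gamma-M-o(N).
\]
Here we extended the sum of non-positive terms to all $1\le i\le M$, and used $\E\ln\chi_i^2=\ln i-O(1/i)$. Since $|S|\le M$ with probability tending to one,
\[
\frac1N I(S;\y\mid\A)\le\delta\ln\gamma+\Big(\frac p2+\delta\Big)\Big(1+\frac1\gamma\Big)+o(1)\le\frac{3p}4
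\]
for small $\delta$ and large $N$. On the other hand, $H(S)/N=H_2(p)\ge2p\ln2>5p/4$. By~\eqref{eq:fano} and concavity, the average of $R$ over $\A$ is at least $NH_2^{-1}(p/2)$.

The standard bound on the smallest singular value of a Gaussian matrix~\cite{DS} shows that $\A_{T_q}^\top\A_{T_q}\succeq(\gamma\delta^2/9)\I$ with probability tending to one. So the average of $\Psi(q)/N$ over $\A$ is at most $\phi(9/(\gamma\delta^2))+o(1)$. This is below $e^{-p/(20\delta)}$ for small $\delta$ and large $N$. Some realization of $\A$ therefore has
\[
R\ge H_2^{-1}(p/2)\,e^{p/(20\delta)}\,\Psi(q),
\]
which proves (c) with $c_p=p/40$.

\medskip\noindent\emph{Corollary~\ref{cor:threshold}.} Return to the original scaling. The limit in $\gamma$ exists because adding noise cannot reduce the optimal risk. Let $n_\varepsilon(T)=\#\{i:\lambda_i(T)\le\varepsilon\}$. By proposition~\ref{pr:interlace} it is increasing in $T$, so $\nu$ is non-decreasing. Also,
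\[
\phi\Big(\frac1{1+\gamma\varepsilon}\Big)n_\varepsilon(T)\le F(T)\le n_\varepsilon(T)+N\phi\Big(\frac1{1+\gamma\varepsilon}\Big).
\]
If $p<p^*$, use the upper bound in (a) with $q\in(p,p^*)$. Let $N\to\infty$, then $\gamma\to\infty$, then $\varepsilon\to0$. If $p>p^*$, use the lower bound in (a) with $\varepsilon=1/\gamma$. It shows that the limit is at least $c\phi(1/2)\nu(p)>0$. \qed

\subsection{Proof of Theorem~\ref{th:energy}}

\emph{Part (a).} Let $\x'$ be the posterior sample used for theorem~\ref{th:count}(a). The minimum mean squared error equals $\frac12\E\|\x-\x'\|_2^2$. Since $1-\pi_j\ge1/2$ for $j\notin\Sb$,
\[
\E\|\x_{S\setminus\Sb}\|_2^2\le2\,\E\sum_jx_j^2(1-\pi_j)=2\,\E\sum_jx_j^2\,1\{j\notin S'\}\le2\,\E\|\x-\x'\|_2^2 .
\]
Proposition~\ref{pr:main} gives the first inequality. For the second, take $\x'$ as for theorem~\ref{th:count}(b). Then $\|\x_{S\setminus\Sm}\|_2\le\|\x-\x'\|_2$, and we apply proposition~\ref{pr:main} with~\eqref{eq:J0}.

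\medskip\noindent\emph{Part (b).} Given $(\y,S)$, an active coefficient $x_j$ is Gaussian with variance $v_j=(\G_S)_{jj}$. Among intervals of a given length, the one centered at its mean has the largest probability. So the conditional loss of any estimate is at least $v_j^{\alpha/2}\,\Prob[|Z|>1]$. The lower bound follows from proposition~\ref{pr:interlace}.

For the upper bound, use the posterior sample $\x'$ as the estimate. Fixing its internal randomness at a suitable value gives a deterministic estimator that is at least as good. We keep the notation of section~\ref{sec:main}, with $J_0=0$. Put $a_j=\min\{w_j,1\}^{\alpha/2}$. Considering $w_j\le1$ and $w_j>1$ separately, we see that
\[
|g_j|^\alpha\le a_j+a_jg_j^2/w_j+g_j^2 .
\]
By~\eqref{eq:DV}, \eqref{eq:mgf3}, \eqref{eq:KL} and~\eqref{eq:l2},
\[
\E\sum_{j\in W}|g_j|^\alpha\le C\Big(\E\sum_{j\in W}a_j+\cE\Big).
\]
The same holds for $\g'$, and $|h_j|^\alpha\le|g_j|^\alpha+|g_j'|^\alpha$. Next,
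\[
\int_0^\infty\frac\alpha2t^{\alpha/2-1}\ln\Big(1+\frac vt\Big)dt=\frac{\pi v^{\alpha/2}}{\sin(\pi\alpha/2)}\le\frac{\pi v^{\alpha/2}}\alpha ,
\]
so~\eqref{eq:nt} gives
\[
\E\sum_{j\in W}a_j=\int_0^1\frac\alpha2t^{\alpha/2-1}n(t)\,dt\le\frac{C\Lambda^2}\alpha\Big(\E\tr\G_{T_q}^{\alpha/2}+J\Big).
\]
Finally, $J\le\cE\le K\Psi(q)$ by~\eqref{eq:final}. Also $\phi(v)\le(1-\alpha)^{-1/2}v^{\alpha/2}$, because $\ln(e/v)\le v^{\alpha-1}/(1-\alpha)$. Combining these bounds proves (b). \qed

\subsection{Proof of Theorem~\ref{th:perfect}}\label{sec:proof3}

On the event $E_j$, the set $S\setminus\{j\}$ has strictly larger posterior probability than $S$, because $p<1/2$. The lower bound therefore follows from proposition~\ref{pr:lower}.

For the upper bound, let $a=\E\min\{1,F(T_q)\}$. We may assume that $a\le1/2$. Apply theorem~\ref{th:count}(a) with $p_1=(p+q)/2$ in place of $q$, which preserves the form~\eqref{eq:K}. This gives
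\[
\Prob[\Sm\ne S]\le\Prob[\Sb\ne S]\le K\Psi(p_1).
\]
It remains to bound $\Psi(p_1)$ by a multiple of $a$.

Let $T^*$ have the law of $T_q$ conditioned on $F(T_q)\le1$. This event has probability at least $1-a$. Hence
\[
\E F(T^*)\le2a,\qquad D(\operatorname{law}(T^*)\|\operatorname{law}(T_q))\le2a .
\]
Generate $T^*$ one index at a time, using independent variables $\zeta_j$ that are uniform on $[0,1]$. Index $j$ is included if $\zeta_j\le q_j$, where $q_j$ is its conditional inclusion probability given the earlier decisions. On the same space, put $T_{p_1}=\{j:\zeta_j\le p_1\}$. Use $[u-\delta/2]_+\le u^2/(2\delta)$, then Pinsker's inequality and the chain rule. We get
\[
\E|T_{p_1}\setminus T^*|=\sum_j\E[p_1-q_j]_+\le\frac1{2\delta}\sum_j\E(q-q_j)^2\le\frac{a}{2\delta}.
\]
By proposition~\ref{pr:interlace}, $F(T_{p_1})\le F(T^*)+|T_{p_1}\setminus T^*|$. Thus $\Psi(p_1)\le(2+1/(2\delta))\,a$, as required. \qed

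\section{Discussion}\label{sec:disc}

The bounds can be evaluated for a given matrix. One draws $T_q$, computes the singular values of $\A_{T_q}$, and forms $F(T_q)$. By proposition~\ref{pr:interlace} and the bounded differences inequality, a single draw is within $t\sqrt N$ of $\Psi(q)$ with probability at least $1-2e^{-2t^2}$. The truncated mean in theorem~\ref{th:perfect} can be estimated to additive accuracy $\varepsilon$, at a fixed confidence level, from $O(\varepsilon^{-2})$ draws. Spectra of random subframes have been studied for their own sake, for example in~\cite{HZG}. Any rigorous bound on such a spectrum now gives a bound on support recovery.

As an example, fix $p$, $q$ and $\mu$. Suppose that the columns have unit norm and that $\tr(\A_{T_q}^\top\A_{T_q})^{-1}=O(N)$ with probability tending to one. Concavity of $\phi$ then gives $F(T_q)=O(N\phi(1/(1+\gamma)))$ with probability tending to one. At least half the eigenvalues $\lambda_i(T_p)$ are at most $2$, which gives a lower bound of the same order on $F(T_p)$. By theorem~\ref{th:perfect},
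\[
\Prob[\Sm=S]\to1\quad\text{if and only if}\quad\frac{\sigma_1^2/\sigma_e^2}{N^2\ln N}\to\infty .
\]
This needs no RIP and no bound on the coherence, and it includes the zero-mean model.

Proposition~\ref{pr:main} also shows what replaces RIP. Work in the normalized units of section~\ref{sec:proofs}, and let $\x$ and $\x'$ be Bernoulli-Gaussian vectors of density $p$ with any joint law. Take $\y=\A\x+\ve{e}$ with independent noise. By convexity of relative entropy we may use $J_0=\frac12\E\|\A(\x-\x')\|_2^2$, and so
\[
\E|S\triangle S'|+\E\|\x-\x'\|_2^2\le K\Big(\E\|\A(\x-\x')\|_2^2+\Psi(q)\Big).
\]
This is an averaged lower isometry inequality that holds for every matrix. The difference $\x-\x'$ may have about $(2p-p^2)N$ non-zero entries, yet only submatrices with about $qN$ columns enter the bound.

Several questions remain. The energy bound in theorem~\ref{th:energy}(a) is not of optimal order at high SNR. For well conditioned matrices it decays like $\sigma_e$, up to a logarithm, whereas the mean squared error with a known support decays like $\sigma_e^2$. We have not proved the comparison in theorem~\ref{th:energy}(b) for $\alpha\ge1$, and $\alpha=2$ is the most interesting case. We do not know whether the logarithm in theorem~\ref{th:count}(b) is needed. Our constants are also not uniform in $\mu$, so the regime of a growing mean treated in~\cite{SP} calls for a separate analysis.

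\end{document}
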